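# On Substructure Counting Power of Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Transformers usually see their input through encodings derived from a graph Laplacian, such as resistance distances, random-walk probabilities and eigenspace projections. These encodings take a model beyond the Weisfeiler-Lehman (WL) test, but it has not been known which substructures they allow it to count. We settle this question for both standard Laplacians, using the SEG-WL test of Zhu et al. Given all powers of the **normalized Laplacian** and unlimited depth, the test determines the number of homomorphisms from a pattern if and only if the pattern is a forest. Hence Graphormer-GD, GRIT and GraphGPS with random-walk encodings count no substructure that message passing cannot count. For some $\varepsilon>0$, they cannot even approximate the number of triangles in $n$-node graphs within a factor $n^\varepsilon$. The **combinatorial Laplacian** gives a larger class of patterns, which we describe exactly: it counts cycles of length at most five and no longer ones. Both results, and the known result for the adjacency matrix, follow from one rule. We also prove that the tests given by the three matrices are pairwise incomparable.

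## 1 Introduction

Message-passing graph neural networks (GNNs) are bounded by the WL test [18]. This bound has a concrete meaning in terms of counting: WL determines the number of homomorphisms from a pattern $F$ exactly when $F$ is a forest [8, 9, 16]. In particular, GNNs cannot count rings in molecules or triangles in social networks [6]. Counting power has therefore become a standard measure of expressivity [20].

Graph Transformers pass the WL bound with the help of **structural encodings**. Popular choices are the shortest path distance [19], the resistance distance [21], random-walk probabilities [14, 15] and eigenspace projections [22]. All of them react to cycles, so one expects them to help in counting cycles. Gai et al. [12] confirmed this expectation for the eigenspaces of the *adjacency matrix*, whose counting power they characterized. Most encodings in use come from a Laplacian, however, and that characterization does not apply to them. Two questions remain: *Which substructures can graph Transformers count with distance, random-walk or Laplacian encodings? Does the choice of graph matrix matter?*

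We approach them through the **SEG-WL test** of Zhu et al. [23]. It treats a graph Transformer as color refinement over the encodings of all node pairs, and it orders encodings by the information they carry. A whole family of models can then be bounded by studying one encoding that dominates it. We define such an encoding for each of the three matrices and find the same rule in each case: a pattern can be counted unless one of its cycles carries three disjoint *marks*. Only the meaning of a mark depends on the matrix.

**Contributions.**

- We characterize the homomorphism counts and subgraph counts determined by the full spectral encoding of each Laplacian (Section 4, Theorems 1–2). All counterexamples come from one twelve-point template (Section 5).
- We show that every encoding between adjacency information and the full normalized Laplacian encoding has exactly the counting power of WL, with polynomial gaps for all other homomorphism counts (Section 6.1, Theorem 3).
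- We prove that the test of one matrix does not even determine the spectrum of another (Section 6.2, Theorem 4).

## 2 Related Work

### 2.1 WL Test and Substructure Counting

**Homomorphism Counts.** Dvořák [9] and Dell et al. [8] characterized WL by homomorphism counts from trees, and Roberson [16] showed that no pattern with a cycle can be added. Arvind et al. [1] listed the subgraph counts that WL determines. Zhang et al. [20] extended this analysis to subgraph GNNs and higher-order GNNs.

**Techniques.** Our graphs give each node a separate coordinate for each neighboring part, as in the gadgets of Cai, Fürer and Immerman [5]. Comparing a twisted and an untwisted graph through terms of one sign follows Roberson [16]. Butler [4] used twin nodes and rescaling to build cospectral graphs for the normalized Laplacian. The product argument in Theorem 3 is due to Curticapean et al. [7] and Seppelt [17].

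### 2.2 Graph Transformers and Spectral Encodings

**Distinguishing Power.** Zhang et al. [21] introduced GD-WL, a test similar to SEG-WL, and showed that resistance distances reveal cut nodes. Black et al. [3] compared many encodings, and Flora et al. [10] studied truncated ones. Zhang, Zhao and Maron [22], following Fürer [11], bounded a wide range of spectral architectures by the eigenspace projection test EPWL. Their general bounds, strictly between WL and 3-WL, are the same for all three matrices.

**Counting Power.** The closest work is by Gai et al. [12]. They proved that EPWL with the adjacency matrix counts homomorphisms from exactly the *parallel trees*, and counts cycles up to length seven. The adjacency case of Theorems 1–2 is their result. We keep it because it costs only a few lines here. Bao et al. [2] observed that random-walk return probabilities are degree-weighted cycle counts. Our results show that no amount of global attention can remove those weights.

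## 3 Preliminaries

**Basic Notations.** Graphs are finite, simple, undirected and unlabeled. We write $d_v$ for the degree of $v$, $A$ for the adjacency matrix and $D$ for the degree matrix. The two Laplacians are
$$L=D-A,\qquad \mathcal L=I-D^{-1/2}AD^{-1/2},$$
with $d_v^{-1/2}=0$ at isolated nodes. The numbers of homomorphisms from $F$ to $G$ and of subgraphs of $G$ isomorphic to $F$ are $\hom(F,G)$ and $\mathrm{sub}(F,G)$. A *quotient* of $F$ is obtained by partitioning its nodes into independent sets, merging each set into one node, and removing duplicate edges.

**Structural Encodings.** An encoding scheme $S=(f_A,f_R)$ assigns a value $f_A(v,G)$ to each node and a value $f_R(v,u,G)$ to each ordered pair of nodes.

**Definition 3.1 (SEG-WL Test [23]).** The $S$-SEG-WL labels are
$$g_0(v)=f_A(v,G),\qquad g_t(v)=\{\!\{(g_{t-1}(u),f_R(v,u,G)):u\in V\}\!\}.$$
Two graphs are *$S$-equivalent* if their multisets of labels agree for every $t$.

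We write $S'\succeq S$ if the two components of $S$ are fixed functions of the corresponding components of $S'$. The scheme *Neighbor* records whether two nodes are equal, adjacent, or neither. We use Theorems 1, 3 and 4 of [23]:

- **(Z1)** Suppose a model initializes node embeddings from $f_A$, updates them from the multiset of pairs (embedding, $f_R$), and reads out the multiset of embeddings. Then it gives equal outputs on $S$-equivalent graphs.
- **(Z2)** If $S'\succeq S$, then $S'$-equivalent graphs are $S$-equivalent.
- **(Z3)** *Neighbor*-equivalence is WL-equivalence.

We say that $S$ **determines** a graph parameter if $S$-equivalent graphs always have the same value of it. By (Z1), this is necessary for a graph Transformer with encoding $S$ to compute the parameter, even if its depth, width and weights depend on the graph size.

## 4 Spectral Encodings and Their Counting Power

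In this section, we define a dominating encoding for each matrix and state what it counts. Proofs not given in the main text are in Appendix A.

### 4.1 From Distances to Spectral Encodings

**Definition 4.1 (Spectral Encoding).** For $Q\in\{A,L,\mathcal L\}$, the scheme $\mathit{Spec}^Q$ is given by
$$f_A(v,G)=\big(d_v,(Q^k(v,v))_{k\ge0}\big),\qquad f_R(v,u,G)=\big(f_A(v,G),f_A(u,G),(Q^k(v,u))_{k\ge0}\big).$$

**Proposition 1.** *Each $\mathit{Spec}^Q$ dominates Neighbor, the shortest path distance, and $h(Q)(v,u)$ for every function $h:\mathbb R\to\mathbb R$. Moreover, $\mathit{Spec}^{\mathcal L}$ dominates the resistance distance and the random-walk probabilities of all lengths.*

*Proof.* The distance from $v$ to $u$ is the least $k$ with $Q^k(v,u)\ne0$, since all shortest paths contribute with the same sign. Write $Q=\sum_\lambda\lambda P_\lambda$. The numbers $Q^k(v,u)$ are the moments of the finitely supported signed measure $\sum_\lambda P_\lambda(v,u)\delta_\lambda$. They determine this measure, and hence $h(Q)(v,u)$. Finally, within a connected component with at least one edge,
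$$(D^{-1}A)^k(v,u)=\sqrt{d_u/d_v}\,(I-\mathcal L)^k(v,u),$$
and the resistance distance is $\mathcal L^\dagger(v,v)/d_v+\mathcal L^\dagger(u,u)/d_u-2\mathcal L^\dagger(v,u)/\sqrt{d_vd_u}$. ∎

### 4.2 The Three-Mark Rule

A *branch node* of a pattern $F$ is a node of degree at least three in $F$.

**Definition 4.2 (Marks).** Let $C$ be a cycle in $F$, not necessarily induced.

- An *$A$-mark* is a branch node on $C$.
- An *$L$-mark* is a branch node on $C$ or an edge of $C$.
- An *$\mathcal L$-mark* is any node of $C$.

The pattern $F$ is **$Q$-obstructed** if some cycle of $F$ has three pairwise node-disjoint $Q$-marks.

**Theorem 1.** *For $Q\in\{A,L,\mathcal L\}$, the scheme $\mathit{Spec}^Q$ determines $\hom(F,\cdot)$ if and only if $F$ is not $Q$-obstructed.*

**Theorem 2.** *The scheme $\mathit{Spec}^Q$ determines $\mathrm{sub}(F,\cdot)$ if and only if no quotient of $F$ is $Q$-obstructed.*

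Table 1 spells out the two theorems. A *bundle* is a union of internally disjoint paths between two nodes, its *poles*. A *bundle tree* is obtained from a tree by replacing each edge with a bundle. These are the parallel trees of [12].

| Matrix | Components allowed in $F$ for $\hom(F,\cdot)$ | Cycles counted as subgraphs |
|---|---|---|
| $A$ (from [12]) | bundle trees | $C_3,\dots,C_7$ |
| $L$ | bundle trees with paths of length at most 2, and $C_5$ | $C_3,C_4,C_5$ |
| $\mathcal L$ | trees | none |

*Table 1: Counting power of the three spectral encodings.*

The middle column is derived in Appendix A.1. For the last entry of the row $L$, note that every $L$-obstructed graph has at least six edges, and that $C_k$ is $L$-obstructed for $k\ge6$. One direction of Theorem 1 is the following.

**Proposition 2.** *If $F$ is not $Q$-obstructed, then $\mathit{Spec}^Q$ determines $\hom(F,\cdot)$.*

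## 5 Graph Pairs That Hide Their Cycles

This section proves the other direction. A relative encoding tells the test about the two ends of a walk. It tells the test about the interior only through the matrix $Q$. We build graphs with a node color that does not affect how $Q$ propagates between parts of the graph. A mark is a place where a pattern can read this color, and three readings along one cycle reveal more than the test can see.

### 5.1 A Twelve-Point Template

Let $X$ be the set of the twelve vectors in $\{-1,0,1\}^3$ with exactly one zero coordinate. Put
$$\kappa(x)=x_1x_2+x_1x_3+x_2x_3\in\{\pm1\}.$$
For a sign $\sigma\in\{+,-\}$, the *color* of $x$ is $c(x)=\sigma\kappa(x)$. The *type* of a pair is
$$\tau(x,y)=(c(x),c(y),\langle x,y\rangle).$$
The type tells whether $x=y$, since this is equivalent to $\langle x,y\rangle=2$.

Each color has six points. For every $x$, the inner products with the points of its own color are $2,1,1,-1,-1,-2$. Those with the points of the other color are $1,1,0,0,-1,-1$. By symmetry it suffices to check $x=(1,1,0)$ and $x=(1,-1,0)$. Consequently:

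> **(T)** The multiset $\{\!\{\tau(x,y):y\in X\}\!\}$ depends only on $c(x)$, and not otherwise on $x$ or $\sigma$.

The two colorings are nevertheless different. If we join points with inner product 1, the set $\kappa=1$ forms two triangles and the set $\kappa=-1$ forms a hexagon.

### 5.2 From the Template to Graphs

For each matrix we choose sizes $t(x)$ and densities $p(x,y)$ as in Table 2.

| Design | $t(x)$ | $p(x,y)$ |
|---|---|---|
| $\mathcal L$ | $4/(3+c(x))$ | $\dfrac{3+\langle x,y\rangle}{8\,t(x)t(y)}$ |
| $L$ | $1$ | $\dfrac{4+\langle x,y\rangle+c(x)c(y)+\mathbf 1[x=y]\,(1+c(x))}{16}$ |
| $A$ | $1$ | $\dfrac{\langle x,y\rangle+(3+c(x))(3+c(y))}{32}$ |

*Table 2: The three designs.*

In each design, $t(x)\in\{1,2\}$ depends only on the color. The density is symmetric, depends only on the type, and is a multiple of $1/32$ in $(0,1)$.

Let $\Omega=\mathbb F_2^m$ with $m\ge5$, and put $M=|\Omega|^{12}$. For each density value $p$, fix a set $R_p\subseteq\Omega\setminus\{0\}$ of size $p|\Omega|$.

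**Definition 5.1.** The graph $G_\sigma$ has one *fiber* $V_x=\{x\}\times\Omega^X\times\{1,\dots,t(x)\}$ for each $x\in X$. Its edges are given by
$$(x,\alpha,i)\sim(y,\beta,j)\iff \alpha_y+\beta_x\in R_{p(x,y)}.$$
The same sets $R_p$ are used for $G_+$ and $G_-$.

There are no loops, because $0\notin R_p$. Two nodes in different fibers have a common neighbor in every third fiber, so $G_\sigma$ is connected and contains triangles. A node of $V_x$ has degree $d(x)=M\sum_y t(y)p(x,y)$. In the designs $\mathcal L$, $L$ and $A$, this equals, respectively,
$$\frac{9M}{2t(x)},\qquad \frac{(49+c(x))M}{16},\qquad \frac{9(3+c(x))M}{8}.\tag{1}$$

### 5.3 Analysis of the Pairs

**Proposition 3.** *In the design for $Q$, the graphs $G_+$ and $G_-$ are $\mathit{Spec}^Q$-equivalent for every choice of the sets $R_p$.*

**Proposition 4.** *In the design for $Q$, choose the sets $R_p$ independently and uniformly at random. If $F$ is $Q$-obstructed and has $r$ nodes, then*
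$$\lim_{m\to\infty}M^{-r}\,\mathbb E\big[\hom(F,G_+)-\hom(F,G_-)\big]>0.$$

*Proof of Theorem 1.* One direction is Proposition 2. If $F$ is $Q$-obstructed, Proposition 4 gives a choice of $m$ and the sets $R_p$ with $\hom(F,G_+)>\hom(F,G_-)$. These two graphs are equivalent by Proposition 3. ∎

*Proof of Theorem 2.* Möbius inversion [13, Section 5.2] gives
$$|\mathrm{Aut}(F)|\,\mathrm{sub}(F,G)=\sum_\rho(-1)^{|V(F)|-|\rho|}\Big(\prod_{B\in\rho}(|B|-1)!\Big)\hom(F/\rho,G),$$
where $\rho$ ranges over the partitions of $V(F)$ into independent sets. If no quotient is obstructed, every term is determined.

Otherwise, let $r$ be the largest number of nodes in an obstructed quotient. Subtract the formula for $G_-$ from that for $G_+$. Unobstructed quotients contribute exactly zero, by Propositions 2 and 3. Obstructed quotients with fewer than $r$ nodes contribute $O(M^{r-1})$. Those with $r$ nodes have coefficients of one sign, so by Proposition 4 their expected contribution has order $M^r$. For large $m$, the difference is therefore nonzero for some choice of the sets $R_p$. ∎

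**A Small Instance.** For triangles the construction can be compressed. The following example is not used in later proofs.

Keep only the pairs with $\langle x,y\rangle=1$, which form the cuboctahedron. Let a fiber be $\mathbb F_2^3$ if its color is positive and $\mathbb F_2^4$ if it is negative. Each node $\alpha$ shows one value to each neighboring fiber:

- In a positive fiber, it shows $0$ to the two positive neighbors, and $\alpha_1$ and $\alpha_2$ to the two negative ones.
- In a negative fiber, it shows $(\alpha_1,\alpha_2)$ and $(\alpha_3,\alpha_4)$ to the two negative neighbors, and $\alpha_1+\alpha_3$ and $\alpha_2+\alpha_4$ to the two positive ones.

Join nodes of neighboring fibers when the values they show each other agree. Every edge of the cuboctahedron then carries 64 edges, so the random walk between fibers ignores the colors. The shown values are pairwise independent linear maps, and the proof of Proposition 3 carries over. A triangular face carries $64^3/(|V_x||V_y||V_z|)$ triangles. We obtain two $\mathit{Spec}^{\mathcal L}$-equivalent graphs on 144 nodes, with 1792 and 1664 triangles.

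## 6 Consequences for Structural Encodings

### 6.1 Distance and Random-Walk Encodings

A *motif parameter* is a finite linear combination $\sum_F a_F\hom(F,\cdot)$ over pairwise non-isomorphic patterns. Subgraph counts, induced subgraph counts and all their linear combinations have this form [7].

**Theorem 3.** *Let $\mathit{Spec}^{\mathcal L}\succeq S\succeq\mathit{Neighbor}$.*

*(1) The scheme $S$ determines a motif parameter if and only if every $F$ with $a_F\neq0$ is a forest. Thus $S$ and WL determine the same motif parameters.*

*(2) If $F$ contains a cycle, there is $\varepsilon>0$ such that, for infinitely many $n$, some connected $S$-equivalent graphs $G,H$ on $n$ nodes satisfy $\hom(F,G)>n^\varepsilon\hom(F,H)$.*

*Proof.* We first show that $\mathit{Spec}^{\mathcal L}$-equivalence is preserved by the categorical product with any graph $K$. In $G\times K$, degrees multiply and
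$$I-\mathcal L_{G\times K}=(I-\mathcal L_G)\otimes(I-\mathcal L_K).$$
So the encoding of $((v,a),(u,b))$ is a function of $a$, $b$ and the encoding of $(v,u)$. By induction, the label of $(v,a)$ at iteration $t$ is a function of $a$ and $g_t(v)$ that does not depend on $G$. This proves the claim. Recall also that $\hom(F,G\times K)=\hom(F,G)\hom(F,K)$.

(1) WL determines forest counts [9], so $S$ does too, by (Z2) and (Z3). Conversely, suppose $S$ determines the parameter, and let $G,H$ be $\mathit{Spec}^{\mathcal L}$-equivalent. By the claim and (Z2), for every $K$,
$$\sum_F a_F\big(\hom(F,G)-\hom(F,H)\big)\hom(F,K)=0.$$
The functions $\hom(F,\cdot)$ are linearly independent [13, Section 5.5]. Hence $\mathit{Spec}^{\mathcal L}$ determines $\hom(F,\cdot)$ whenever $a_F\ne0$, and Theorem 1 shows that $F$ is a forest.

(2) Take the pair $G_\pm$ from the proof of Theorem 1, with $n_0$ nodes each. Choose $\varepsilon>0$ with $\hom(F,G_+)>n_0^\varepsilon\hom(F,G_-)$. The $j$-th categorical powers of the two graphs are equivalent, by replacing one factor at a time, and they satisfy the inequality with $n=n_0^j$. They are connected, because the factors are connected and not bipartite. ∎

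By [1], the subgraph counts that survive are those of stars and of two disjoint edges, up to isolated nodes in the pattern. Appendix B lists models to which Theorem 3 applies.

The limitation belongs to these encodings and not to attention. For example, the *SPIS* encoding of [23] records the number $s(u,v)$ of nodes on shortest paths from $u$ to $v$, and it determines triangle counts:
$$6\,\mathrm{sub}(C_3,G)=\sum_v d_v(d_v-1)-\sum_{(u,v):\ \mathrm{dist}(u,v)=2}\big(s(u,v)-2\big).$$

### 6.2 Comparing the Three Matrices

Table 1 orders the matrices by counting power. There is no corresponding order on distinguishing power.

**Theorem 4.** *Let $Q,Q'\in\{A,L,\mathcal L\}$ be distinct. In the design for $Q$, the $\mathit{Spec}^Q$-equivalent graphs $G_+$ and $G_-$ have different $Q'$-spectra.*

The scheme $\mathit{Spec}^{Q'}$ determines all traces $\operatorname{tr}(Q')^k$, and hence the $Q'$-spectrum. The three tests are therefore pairwise incomparable. On regular graphs of positive degree they coincide, so benchmarks made of regular graphs cannot reveal these differences. By (1), two distinct degrees already suffice.

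## 7 Conclusion

We have characterized the patterns that the SEG-WL test counts when it is given the full spectral encoding of either Laplacian. Distances and random-walk probabilities add distinguishing power to message passing, but they add no counting power. The combinatorial Laplacian adds a small, explicit class of patterns. A model that is meant to count cycles should therefore receive unnormalized walk counts or a combinatorial encoding in addition to its random-walk features. Appendix C discusses the scope of these results.

## A Proofs

### A.1 Proof for Proposition 2

**Step 1: Sums over forests.** Let $T$ be a forest. For each edge $ab$ of $T$, let $w_{ab}(v,u)$ be a function of the $\mathit{Spec}^Q$ encoding of $(v,u)$. The direction of the edge does not matter, since the encodings of $(v,u)$ and $(u,v)$ determine each other. We claim that $\mathit{Spec}^Q$ determines
$$\sum_{\varphi:V(T)\to V(G)}\ \prod_{ab\in E(T)}w_{ab}(\varphi(a),\varphi(b)).\tag{2}$$

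Root each component. Let $z_a(v)$ be the corresponding sum for the subtree at $a$, with $\varphi(a)=v$. Then
$$z_a(v)=\prod_{b\text{ child of }a}\ \sum_u w_{ab}(v,u)\,z_b(u).$$
By induction on $t$, if the subtree has depth at most $t$, then $z_a(v)$ is a function of $g_t(v)$. Summing over $v$ at each root and multiplying over the components proves the claim.

**Step 2: The shape of $F$.** In all three cases, no cycle of $F$ contains three branch nodes. We show that each 2-connected block has at most two branch nodes.

Suppose a block contains branch nodes $a,b,w$. Take a cycle $C$ through $a$ and $b$, so that $w\notin C$. There are two paths from $w$ to $C$ that share only $w$ and meet $C$ only at their ends. These ends are branch nodes on $C$, so they are $a$ and $b$. The two paths and an arc of $C$ then form a cycle through $a,b,w$, a contradiction.

Every block is therefore a bundle, and its poles can be chosen to include its branch nodes. A node that is not a pole has degree two in $F$ and lies in only one block. Replacing each block by an edge between its poles gives a forest $T$. So $\hom(F,G)$ has the form (2), where a bundle with path lengths $k_1,k_2,\dots$ has weight $\prod_i A^{k_i}(v,u)$.

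This proves the case $Q=A$. It also proves the case $Q=\mathcal L$, where every block is a single edge.

**Step 3: The case $Q=L$.** Consider a 2-connected block.

- Suppose it has two branch nodes. A path of length at least three between them contains an edge that avoids both, which would give three marks on a cycle. So all its paths have length at most two.
- Suppose it has at most one branch node. Then it is a cycle, of length at most five because longer cycles have three disjoint edges. If its length is five, it has no branch node, so it is a whole component $C_5$. If its length is three or four, we can choose the poles so that both paths have length at most two.

Conversely, graphs of this shape are not $L$-obstructed, which gives the description in Table 1.

The $(v,u)$ entries of the following matrices are functions of the encoding of $(v,u)$:
$$A=D-L,\qquad A^2=L^2-D^2+DA+AD,$$
$$A^3-ADA=D^3-(D^2A+DAD+AD^2)+(DA^2+A^2D)-L^3.$$
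By Step 1, the first two handle every component other than $C_5$. For $C_5$, the identity $\operatorname{tr}(A^3DA)=\operatorname{tr}(DA^4)$ gives
$$\hom(C_5,G)=\operatorname{tr}A^5=\sum_{v,u}\Big(A^2(v,u)\,(A^3-ADA)(v,u)+d_v\,A^2(v,u)^2\Big),$$
which again has the form (2). Homomorphism counts multiply over the components of $F$. ∎

### A.2 Proof for Proposition 3

**Step 1: Decomposing the matrix.** This step holds for any of the three matrices in any of the three designs. For $u\in V_x$ and $v\in V_y$ we can write
$$Q(u,v)=a(x)\mathbf 1[u=v]+s\,b(x)b(y)A(u,v).$$
Here $(a,b,s)$ is $(0,1,1)$ for $A$, $(d,1,-1)$ for $L$, and $(1,d^{-1/2},-1)$ for $\mathcal L$. By (1), $a$ and $b$ depend only on the color.

For $x,y\in X$ and each nontrivial character $\chi:\Omega\to\{\pm1\}$, define vectors supported on $V_x$ by
$$e_x(x,\alpha,i)=|V_x|^{-1/2},\qquad e_{x,y,\chi}(x,\alpha,i)=|V_x|^{-1/2}\chi(\alpha_y).$$
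These vectors are orthonormal. Expanding $\mathbf 1_{R_p}=p+\sum_{\chi\ne1}\hat r_p(\chi)\chi$ in Definition 5.1 gives
$$A=\sum_{x,y\in X}\sqrt{|V_x||V_y|}\,\Big(p(x,y)\,e_xe_y^\top+\sum_{\chi\ne1}\hat r_{p(x,y)}(\chi)\,e_{x,y,\chi}e_{y,x,\chi}^\top\Big).$$
Thus $Q$ is an orthogonal direct sum of three kinds of blocks.

1. On the span of the $e_x$, it acts by the $12\times12$ matrix
$$\bar Q(x,y)=a(x)\mathbf 1[x=y]+s\,b(x)b(y)\,M\sqrt{t(x)t(y)}\;p(x,y).$$
2. On the span of $e_{x,y,\chi}$ and $e_{y,x,\chi}$, it acts by a matrix that depends only on $\chi$ and $\tau(x,y)$. This span has dimension one if $x=y$, and two otherwise.
3. On vectors supported on $V_x$ and orthogonal to all the above, it acts as the scalar $a(x)$.

The matrix $Q^k-\operatorname{diag}(a)^k$ has the same invariant subspaces and vanishes on blocks of the third kind. Hence, for $u=(x,\alpha,i)$ and $v=(y,\beta,j)$,
$$Q^k(u,v)=a(x)^k\mathbf 1[u=v]+\frac{\bar Q^k(x,y)-a(x)^k\mathbf 1[x=y]}{\sqrt{|V_x||V_y|}}+
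\begin{cases}
\phi_{k,\tau(x,y)}(\alpha_y+\beta_x),&x\ne y,\\[2pt]
\sum_{z\in X}\psi_{k,\tau(x,z)}(\alpha_z+\beta_z),&x=y.
\end{cases}\tag{3}$$
The functions $\phi,\psi:\Omega\to\mathbb R$ collect the blocks of the second kind. They depend on $k$ and the indicated type, but not on $\sigma$.

**Step 2: The $12\times12$ block.** Let $J$ be the all-ones matrix on $X$, and let $K(x,y)=\langle x,y\rangle$. In the design for $Q$, Table 2 and (1) give
$$\bar{\mathcal L}=I-\tfrac1{36}(3J+K),\qquad
\bar L=\tfrac M{16}\big(48I-4J-K-cc^\top\big),\qquad
\bar A=\tfrac M{32}\big(K+(3+c)(3+c)^\top\big).$$
Since $\sum_x xx^\top=8I$, we have $K^2=8K$. The matrix $K$ annihilates every function that is invariant under $x\mapsto-x$, including the constants and $c$. Also $Jc=0$, $J^2=12J$, $c^\top c=12$ and $\|3+c\|^2=120$.

So in each design, $\bar Q^k$ is a combination of $I$ and the matrices in its displayed formula, with coefficients independent of $\sigma$. In particular, $\bar Q^k(x,y)$ depends only on $k$ and $\tau(x,y)$.

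**Step 3: Matching the nodes.** Let $u=(x,\alpha,i)$ in $G_\sigma$ and $u'=(x',\alpha',i')$ in $G_{\sigma'}$ have the same color. We allow $\sigma=\sigma'$. By (T), there is a permutation $\pi$ of $X$ such that $(x',\pi y)$ has the same type in $G_{\sigma'}$ as $(x,y)$ has in $G_\sigma$. Necessarily $\pi x=x'$.

Define a bijection $v=(y,\beta,j)\mapsto v'=(\pi y,\beta',j')$ fiber by fiber.

- For $y\ne x$, choose it so that $\alpha'_{\pi y}+\beta'_{x'}=\alpha_y+\beta_x$. This is possible because the fibers have equal size and both sides are uniformly distributed on $\Omega$.
- For $y=x$, put $\beta'_{\pi z}=\alpha'_{\pi z}+\alpha_z+\beta_z$ for all $z$, and permute the last coordinate so that $i$ goes to $i'$.

This bijection preserves colors and sends $u$ to $u'$. By (3) and Step 2, $Q^k(u,v)=Q^k(u',v')$ for all $k$ and $v$. Taking $v=u$ and using (1), we see that $f_A$ depends only on the color. The bijection therefore preserves the whole encoding $f_R(u,\cdot)$.

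By induction on $t$, nodes of the same color have the same label $g_t$, in both graphs. Each color has the same number of nodes in $G_+$ and $G_-$, so the graphs are equivalent. ∎

### A.3 Proof for Proposition 4

**Step 1: Passing to the template.** We claim that
$$\lim_{m\to\infty}M^{-r}\,\mathbb E\hom(F,G_\sigma)=Z_\sigma,\qquad
Z_\sigma:=\sum_{\varphi:V(F)\to X}\ \prod_{a\in V(F)}t(\varphi a)\prod_{ab\in E(F)}p(\varphi a,\varphi b).$$

Fix $\varphi$, and send each node $a$ to an independent uniform node of $V_{\varphi a}$, with middle coordinate $\alpha^a$. This map is a homomorphism exactly when, for each edge $ab$, the element
$$\xi_{ab}=\alpha^a_{\varphi b}+\alpha^b_{\varphi a}$$
lies in $R_{p(\varphi a,\varphi b)}$.

Each $\xi_{ab}$ is uniform on $\Omega$. So is the sum of the elements of two distinct edges, since one edge has an endpoint that the other lacks. With probability $1-O(2^{-m})$, the elements $\xi_{ab}$ are therefore distinct and nonzero. Given any such values, the probability that they all lie in their random sets is $\prod_{ab}p(\varphi a,\varphi b)+O(2^{-m})$. Multiplying by $\prod_a|V_{\varphi a}|$ and summing over $\varphi$ proves the claim.

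It remains to show $Z_+>Z_-$. An isolated node multiplies both sides by the same positive number, so we assume there is none.

**Step 2: An expansion with terms of one sign.** By Table 2, each edge factor is a combination, with positive coefficients, of the following monomials in the images $x,y$ of its ends:

- in every design, $1$ and $x_iy_i$ for $i=1,2,3$;
- in design $A$, also $c(x)$, $c(y)$ and $c(x)c(y)$;
- in design $L$, also $c(x)c(y)$, $\mathbf 1[x=y]$ and $\mathbf 1[x=y]c(x)$.

In design $\mathcal L$ we first move the factors $1/t$ from the edges to the nodes. A node $a$ then has the factor $((3+c)/4)^{\deg a-1}$. This is a nonnegative combination of $1$ and $c$. The coefficient of $1$ is positive, and so is that of $c$ when $\deg a\ge2$.

Choose one monomial for each factor, and let $j$ be the total number of occurrences of $c$. The resulting term of $Z_\sigma$ is a positive multiple of $\sigma^jw$, where $w$ is the sum over $\varphi$ with $c$ replaced by $\kappa$.

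Merge the ends of each edge that received $\mathbf 1[x=y]$. Then $w$ is a product, over the merged nodes, of sums
$$\sum_{x\in X}x_1^{k_1}x_2^{k_2}x_3^{k_3}\kappa(x)^{k_4}.$$
Each such sum is nonnegative. Indeed, $\kappa$ is a sum of monomials in the coordinates. A monomial with an odd exponent sums to zero over $X$, and every other monomial is nonnegative.

Hence $Z_+-Z_-$ is a sum of nonnegative terms, one for each choice with $j$ odd. It suffices to find one such choice with $w>0$.

**Step 3: Three junctions.** Take a cycle with three disjoint marks, which we call *junctions*. An edge serving as a junction will be merged into one node. The junctions cut the cycle into three arcs, each with at least one edge. Give the edges of the $i$-th arc the monomial $x_iy_i$.

Suppose we can choose the other monomials so that each junction receives an odd power of $c$, every other node receives an even power, and no further nodes of the cycle are merged with each other. All unused factors get the monomial $1$. Then $j$ is odd, and the factors of $w$ are:

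- $\sum_x x_ix_{i'}\kappa(x)=4$ at the junction between arcs $i$ and $i'$;
- $\sum_x x_i^2=8$ at an interior node of arc $i$;
- $12$ at every remaining node.

So $w>0$. We now make such a choice in each design.

*Design $\mathcal L$.* A junction has degree at least two, so its node factor supplies $c$.

*Design $A$.* Each junction picks an incident edge outside the cycle and takes $c$ from its own end of that edge. If two junctions pick the same edge, that edge gets $c(x)c(y)$.

*Design $L$.* We use two operations.

- To **contract** an edge is to give it $\mathbf 1[x=y]c(x)$. This merges its ends and supplies one $c$.
- To **link** along a path is to give each of its edges $c(x)c(y)$. This supplies $c$ to both ends and $c^2$ to the interior nodes.

Let $C$ be a cycle with three disjoint $L$-marks.

1. *$|C|\ge6$.* Contract three disjoint edges of $C$.

2. *$|C|=5$.* Some node $a$ of $C$ is a branch node. If $a$ has a neighbor outside $C$, contract the edge to it, and contract two disjoint edges of $C-a$. Otherwise $a$ lies on a chord. Link along the chord, and contract the edge of $C$ that avoids both its ends.

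3. *$|C|=3$.* The nodes $a_1,a_2,a_3$ of $C$ have neighbors $w_1,w_2,w_3$ outside $C$.
   - If these are distinct, contract each $a_iw_i$.
   - If, say, $w_1=w_2\ne w_3$, link along $a_1w_1a_2$ and contract $a_3w_3$.
   - If all three coincide, link along $a_1w_1a_2$ and contract $a_3w_1$. The third junction then receives $c^3$.

4. *$|C|=4$.* Write $C=a_1a_2a_3a_4$. Three disjoint marks force two adjacent branch nodes, say $a_1$ and $a_2$. If one of them lies on a chord, then $F$ has a triangle of branch nodes, and case 3 applies. Otherwise they have neighbors $w_1,w_2$ outside $C$. Contract $a_3a_4$. If $w_1\ne w_2$, also contract $a_1w_1$ and $a_2w_2$. If $w_1=w_2$, link along $a_1w_1a_2$.

In every case we obtain three junctions as required. ∎

### A.4 Proof for Theorem 4

Apply Step 1 of Appendix A.2 to the matrix $Q'$. By (T), each type occurs equally often for the two signs. So the blocks of the second and third kinds contribute the same eigenvalues to $G_+$ and $G_-$, and it suffices to compare the two $12\times12$ blocks.

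Let $U$ be the $12\times3$ matrix with rows $x\in X$, so that $K=UU^\top$. By Table 2,
$$\overline{Q'}=W+s\,BUU^\top B,\qquad W=\operatorname{diag}(a')+W_0,\qquad B=\operatorname{diag}(b').$$
Here $a'$ and $b'>0$ are functions of the color, and $W_0(x,y)$ depends only on $c(x)$ and $c(y)$. The matrices $W$ for the two signs differ by a permutation of $X$, so they have the same characteristic polynomial.

The matrix $W_0$ annihilates the functions that are odd under $x\mapsto-x$. Multiplication by a function of the color preserves oddness, and the columns of $BU$ are odd. For large $\lambda$, the matrix determinant lemma therefore gives
$$\det(\lambda I-\overline{Q'})=\det(\lambda I-W)\,\det\Big(I_3-\sum_{x\in X}\frac{s\,b'(x)^2}{\lambda-a'(x)}\,xx^\top\Big).$$

Write the fraction as $\eta+\theta c(x)$, where $\eta$ and $\theta$ are rational functions of $\lambda$ that do not depend on $\sigma$. We have $\sum_x xx^\top=8I_3$. The matrix $\sum_x\kappa(x)xx^\top$ has diagonal entries 0 and off-diagonal entries 4, so its eigenvalues are $8,-4,-4$. With $\mu=1-8\eta$, the last determinant is
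$$(\mu-8\sigma\theta)(\mu+4\sigma\theta)^2=\mu^3-48\mu\theta^2-128\sigma\theta^3.$$

The two spectra thus differ unless $\theta$ vanishes identically. That would require both $a'$ and $b'$ to be independent of the color. By (1) and Table 2, this fails in all six cases:

| Design | $Q'$ | Quantity that depends on the color |
|---|---|---|
| $\mathcal L$ | $A$ or $L$ | $b'^2=M/(8t)$ |
| $L$ | $A$ | $a'=M(1+c)/16$ |
| $L$ | $\mathcal L$ | $b'^2=M/(16d)$ |
| $A$ | $L$ | $a'=d$ |
| $A$ | $\mathcal L$ | $b'^2=M/(32d)$ |

∎

## B Connections to Previous Graph Transformers

**Graphormer [19] and Graphormer-GD [21].** These models use degrees and shortest path distances, and the second adds resistance distances. By Proposition 1, both schemes lie between *Neighbor* and $\mathit{Spec}^{\mathcal L}$, so Theorem 3 applies.

**GraphGPS with Random-Walk Encodings [15].** Return probabilities are a function of the absolute part of $\mathit{Spec}^{\mathcal L}$. Message-passing layers and global attention layers are both updates of the form (Z1). Theorem 3 applies for every walk length.

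**GRIT [14].** Pair states are initialized with random-walk probabilities and updated from the previous pair state and the two node states. By induction over the layers, node states are functions of the $\mathit{Spec}^{\mathcal L}$ labels, and pair states are functions of the pair encoding and the two labels. The negative statements of Theorem 3 therefore apply.

**EPWL [22].** This test encodes a pair $(v,u)$ by the list of all $(\lambda,P_\lambda(v,u))$. It recovers degrees and diagonal entries in its first iteration, so it is at least as strong as $\mathit{Spec}^Q$. Conversely, $\mathit{Spec}^Q$-equivalent graphs have the same eigenvalues, and given the eigenvalues, the list is a function of our encoding. The two tests thus distinguish the same graphs, and Theorems 1, 2 and 4 hold for EPWL.

## C Limitations

Our results concern the worst case. The counterexamples are dense, so they leave open what can be counted on graphs of very small degree, or on average over a data distribution. They also concern counting and not detection: a positive three-step return probability does reveal that a node lies in a triangle. The bounds do not cover models that use an arbitrary choice of eigenvectors, random node identifiers, or matrix products of pair states. Finally, we treat one matrix at a time, and do not classify schemes that combine two of them.
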